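# Cross-Validation after Principal Component Analysis: Stability without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components are often computed once from all explanatory data, and only the subsequent regression is cross-validated. The validation points have then taken part in the fit, which biases the error estimate. We determine how large this bias can be. The main tool is a stability result for principal component analysis (PCA) that requires no eigengap: for every distribution on the unit ball, in every dimension, deleting one of $N$ observations moves the data projected on $d$ components by $O(d\log N/\sqrt N)$ on average. The bias is at most of this order for every learner that depends on its inputs in a Lipschitz way, and for every split, including leave-one-out. For fixed $d$ the bound is optimal up to the logarithm, and the worst-case bias vanishes if and only if $d=o(N)$. For kernel ridge regression with parameter $\lambda$, we obtain the order $(N\lambda)^{-1/2}$ and show that it is attained.

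## 1. Introduction

A common way to build a predictor is to reduce the explanatory data by PCA and to fit a regression on the reduced data. To assess it by cross-validation, one should in principle repeat both steps in every fold. In practice the first step is often done only once, with the justification that it does not use the labels (see, e.g., Hastie et al., 2009, Section 7.10.2).

Moscovich and Rosset (2022) showed that this justification is not valid. They exhibited a bias for variance-based feature selection, grouping of rare categories and rescaling, and called for a better understanding of the effect, particularly in high dimensions. For PCA the empirical evidence is divided. Hornung et al. (2015) report considerable optimism on microarray data, while Roth (2026) finds a negligible effect on tabular benchmarks. This paper asks how large the bias caused by PCA can be if nothing is known about the distribution except its scale.

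Suppose that $(X_1,Y_1),\dots,(X_N,Y_N)$ are i.i.d. and that $P$ projects on the leading $d$ principal components of $X_1,\dots,X_N$. A function $f$ is fitted to $(PX_i,Y_i)_{i\le n}$, and the remaining points are used for validation. For a loss $\ell$ and a new observation $(X,Y)$, the bias is
$$
\mathbb E\,\ell(f(PX_N),Y_N)-\mathbb E\,\ell(f(PX),Y).
$$
The classical way to control such a quantity is algorithmic stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Here, exchanging $X_N$ changes $P$ and thereby moves *all* inputs of the learner. The learner therefore has to tolerate small displacements of its inputs, as kernel ridge regression does (Eckstein et al., 2023). In addition, the displacement itself has to be small.

The second requirement is the difficult one. If the $d$-th population eigengap is $\gamma$, perturbation theory gives a displacement of order $1/(N\gamma)$, provided that $N\gamma^2\gg\log N$ (Davis and Kahan, 1970; see also Gonen and Shalev-Shwartz, 2017). Without a gap, $P$ need not converge, and a single observation can replace a principal component by an orthogonal one.

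In Theorem 1 we show that PCA is nevertheless stable on average, for every bounded distribution. The reason is that the sample creates its own eigengap (Proposition 2). Theorem 5 deduces bounds for the bias and for the difference to properly nested cross-validation, and Proposition 7 gives a lower bound. Theorem 9 determines the dependence on the regularization parameter for kernel ridge regression. For general learners, a factor $\sqrt d\log N$ between our upper and lower bounds remains open.

We emphasize that the known gap-free results on PCA concern the reconstruction error (Blanchard et al., 2007; Reiß and Wahl, 2020). Two projections with equal reconstruction error can give entirely different regression problems. Similarly, the stability of empirical risk minimization studied by Mukherjee et al. (2006) and Caponnetto and Rakhlin (2006) is measured in the loss that is being minimized. Gap estimates and resampling results for eigenvectors are available for matrices with independent entries (Nguyen et al., 2017; Bordenave et al., 2020). In spiked models, the discrepancy between in-sample and out-of-sample scores was computed by Lee et al. (2010), and our lower bounds exploit this effect. We know of no earlier stability bound for the projected data that is uniform over all distributions and dimensions.

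Section 2 contains the results on PCA, Section 3 applies them to cross-validation, and Section 4 gives two examples. The proofs are collected in Section 5.

We write $|\cdot|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. For matrices, $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Principal Component Analysis: Stability and Eigengaps

### 2.1 PCA Setting

Let $1\le d<D$, and let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^D$ with $|X_1|\le1$. Nothing else is assumed. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma=\mathbb E[X_1X_1^\top]$.

For an index set $I$, put $S_I=\sum_{i\in I}X_iX_i^\top$, and let $P_I$ be the orthogonal projection on $d$ leading eigenvectors of $S_I$. Ties are broken by an arbitrary measurable function of $S_I$. We abbreviate $S=S_{[N]}$ and $P=P_{[N]}$, and we write $\mu_1\ge\mu_2\ge\dots$ for the eigenvalues of $S$.

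Displacements are measured by
$$
\|A\|_I=\Big(\frac1{|I|}\sum_{i\in I}|AX_i|^2\Big)^{1/2}.
$$
In particular, $\|P-P'\|_I$ bounds the $2$-Wasserstein distance between the empirical measures of $(PX_i)_{i\in I}$ and $(P'X_i)_{i\in I}$. The rate in our results is
$$
\varepsilon(N,d)=\min\Big\{\frac{d\log N}{\sqrt N},\ \Big(\frac dN\Big)^{1/4}\Big\}.
$$

### 2.2 Stability Result

**Theorem 1.** *Let $1\le m\le N/2$ and $n=N-m$. Then*
$$
\mathbb E\,|(P-P_{[n]})X_N|+\mathbb E\,\|P-P_{[n]}\|_{[N]}\le C\sqrt m\;\varepsilon(N,d).
$$

The first term is the displacement of a deleted point. In high dimensions it can be much larger than the displacement of a typical point, because $P$ leans towards each observation from which it was computed.

The proof rests on a bound for the number of eigenvalues of $S$ near the cut between $\mu_d$ and $\mu_{d+1}$. The following consequence of that bound may be of independent interest.

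**Proposition 2.** *If $N\ge2$ and $\sigma_d>0$, then for all $u\ge1$,*
$$
\mathbb P\big(\mu_d-\mu_{d+1}\le u\,\sigma_d\big)\le C\,d\,u\sqrt{\frac{\log N}{N\sigma_d}} .
$$

The idea is to consider a softened PCA, which spreads its weight over all eigenvalues within distance about $t$ of the cut. If there are many of them, it reconstructs each observation noticeably better in sample than out of sample. On the other hand, it generalizes well whatever the eigengaps are. Hence there cannot be many such eigenvalues, at any scale $t$. The softened PCA is used only in the proof.

**Remark 3.** Centering does not affect these bounds. Suppose that $|X_1|\le 1/2$ and that $S_I$ is the scatter matrix around the mean $\bar X_I$. Then Theorem 1 and Theorem 5 below hold for the maps $x\mapsto P_I(x-\bar X_I)$.

## 3. Cross-Validation after Dimensionality Reduction

### 3.1 General Bias Estimates

Let $(X_i,Y_i)$ be i.i.d. with distribution $\rho$, where $X_i$ is as above. A learner maps training data $(z_i,y_i)_{i\le n}$ to a real function on the unit ball.

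**Definition 4.** A learner is *$L$-stable* if its outputs $f,f'$ on any training sets $(z_i,y_i)_{i\le n}$ and $(z_i',y_i)_{i\le n}$ satisfy
$$
|f(z)-f'(z')|\le L|z-z'|+L\Big(\frac1n\sum_{i=1}^n|z_i-z_i'|^2\Big)^{1/2}
$$
whenever all inputs lie in the unit ball.

The definition does not restrict the dependence on the labels. It also does not ask for stability under deletion of a training point.

Let the loss $\ell(u,y)$ be $1$-Lipschitz in $u$, and assume that the losses below are integrable. For a projection $Q$, let $f_Q$ be the output of the learner on $(QX_i,Y_i)_{i\le n}$. With $m=N-n$, set
$$
e_{\rm val}(Q)=\frac1m\sum_{i=n+1}^N\ell(f_Q(QX_i),Y_i),\qquad e_{\rm gen}(Q)=\int\ell(f_Q(Qx),y)\,\rho(dx,dy).
$$
Following Moscovich and Rosset (2022), we define
$$
\mathrm{bias}=\mathbb E[e_{\rm val}(P)-e_{\rm gen}(P)].
$$
Properly nested validation reports $e_{\rm val}(P_{[n]})$ instead of $e_{\rm val}(P)$.

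**Theorem 5.** *Let the learner be $L$-stable.*

*(i) For every split $1\le n<N$, we have $|\mathrm{bias}|\le CL\,\varepsilon(N,d)$.*

*(ii) If $m\le N/2$, then $\mathbb E|e_{\rm val}(P)-e_{\rm val}(P_{[n]})|\le CL\sqrt m\,\varepsilon(N,d)$.*

Both bounds are preserved under averaging over splits, so they apply to $K$-fold and leave-one-out cross-validation. For leave-one-out, part (ii) says that the $N$ recomputations of the PCA change the reported error by at most $CLd\log N/\sqrt N$ on average.

**Remark 6.** Some learners use the individual scores $(\langle v_j,x\rangle)_{j\le d}$ for an eigenbasis $(v_j)$, rather than $Px$. If such a learner is $L$-stable and equivariant under sign changes of the coordinates, Theorem 5 holds with $d\,\varepsilon(N,d)$ in place of $\varepsilon(N,d)$. To see this, apply Theorem 1 with the ranks $j-1$ and $j$ to control $v_jv_j^\top$. Then use that $|a-a'|\le\sqrt2\,|av-a'v'|$ for unit vectors with $\langle v,v'\rangle\ge0$.

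**Proposition 7.** *For all $d\ge1$, $1\le n<N$ and $L>0$, there are a dimension $D$, a distribution $\rho$ and an $L$-stable learner, with labels and predictions in $[0,1]$, such that for the absolute loss*
$$
\mathrm{bias}\le-c\min\Big\{1,\ L\sqrt{\frac{\min\{d,N\}}{N}}\Big\}.
$$

For fixed $d$, the worst-case bias for losses in $[0,1]$ is therefore $\min\{1,L/\sqrt N\}$ up to a factor $\log N$. For fixed $L$, it tends to zero if and only if $d/N\to0$. The ambient dimension plays no role in either statement.

### 3.2 Bias for PCA and Kernel Regression

**Assumption 1.** The labels satisfy $|Y_i|\le1$. The kernel $K$ on the unit ball is invariant under orthogonal transformations. In its reproducing kernel Hilbert space $\mathcal H$, the functions $K_z=K(z,\cdot)$ satisfy $\|K_z\|_{\mathcal H}\le1$ and $\|K_z-K_{z'}\|_{\mathcal H}\le\kappa|z-z'|$.

This covers the linear and Gaussian kernels. For $\lambda\in(0,1]$, kernel ridge regression returns the minimizer of $\frac1n\sum_i(f(z_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$. The next lemma is a pointwise variant of the Wasserstein stability theorem of Eckstein et al. (2023), proved by the same kind of resolvent argument.

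**Lemma 8.** *Under Assumption 1, kernel ridge regression is $(2\kappa/\lambda)$-stable.*

Thus both parts of Theorem 5 apply. For the bias, the Hilbert space structure gives the optimal dependence on $\lambda$ by a separate argument.

**Theorem 9.** *Let Assumption 1 hold, and let $N/2\le n<N$ and $N\lambda\ge1$.*

*(i) We have $|\mathrm{bias}|\le C(1+\kappa d)/\sqrt{N\lambda}$.*

*(ii) Consider the linear kernel, $d=1$ and the loss $\ell(u,y)=1-uy$. If $N\lambda$ exceeds an absolute constant, there is a distribution with $\mathrm{bias}\le-c/\sqrt{N\lambda}$.*

The proof also shows that the expected validation and training errors differ by at most $4/(N\lambda)$. In the situation of (ii), holding out the labels therefore removes only a vanishing fraction of the optimism of the training error as $N\lambda\to\infty$. Almost all of that optimism comes from the unsupervised step.

## 4. Examples

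The first example shows that the factor $\sqrt m$ in Theorems 1 and 5(ii) is needed, already for ridge regression in the plane.

**Example 10.** Let $(X,Y)$ equal $(e_1,1)$ or $((1-\frac1{4N})e_2,0)$, each with probability $1/2$. Use $d=1$, the linear kernel, $\lambda=1$ and the absolute loss. PCA selects $e_1$ exactly if at least half of its observations equal $e_1$.

Let $n\ge\max\{m,3\}$ be odd. Let $U$ and $U'$ be the differences between the counts of the two values in the training and validation sets. By the usual binomial estimates, the event
$$
-\lceil\sqrt m/2\rceil\le U<0,\qquad U'\ge\lceil\sqrt m/2\rceil
$$
has probability at least $c\sqrt{m/N}$.

On this event $P_{[n]}$ selects $e_2$, and the nested procedure predicts zero everywhere. In contrast, $P$ selects $e_1$, and the prediction at $e_1$ lies in $[1/5,1]$. At least half of the validation points equal $e_1$, so the two validation errors differ by at least $1/10$. Hence $\mathbb E|e_{\rm val}(P)-e_{\rm val}(P_{[n]})|\ge c\sqrt{m/N}$.

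The second example shows that some condition on the learner is necessary, even with a large eigengap.

**Example 11.** Identify $\mathbb R^2$ with $\mathbb C$. Let $X$ be uniform on $M$ generic points $z_1,\dots,z_M$ of the unit disc close to $1$, let $Y=1$, and let $d=1$.

If $z_k$ occurs $c_k$ times in the sample, the principal axis has angle $\frac12\arg\sum_kc_kz_k^2$. By genericity this angle determines $(c_k)$, and the points $Pz_k$ are distinct and nonzero. A learner can thus recover $(c_k)$ from $PX_1$. Let it predict $1$ at those $Pz_k$ with $c_k>0$, and $0$ elsewhere. For the absolute loss, $e_{\rm val}(P)=0$ and $e_{\rm gen}(P)\ge1-N/M$.

## 5. Proofs

### 5.1 Proofs for Section 2

We may assume $N\ge8$ and $d<N/2$, since otherwise the claims hold trivially for large $C$. Appending zero coordinates, we may also assume $D\ge N$. Set
$$
\Lambda=\log N,\qquad \sigma=\max\Big\{\sigma_d,\frac{400\Lambda}N\Big\},\qquad \eta=\sqrt{\frac{\Lambda}{N\sigma}}\le\frac1{20}.
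$$
We will use that $\sigma\eta^2=\Lambda/N$ and $\sigma\eta\ge1/N$.

We first define the softened PCA. Entropic regularization of PCA is familiar from online learning (Warmuth and Kuzmin, 2008). Let
$$
\mathcal Q=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{Tr}Q=d,\ \operatorname{rank}Q\le N\},
$$
and let $h(p)=-p\log p-(1-p)\log(1-p)$. On $\mathcal Q$ we have $0\le\operatorname{Tr}h(Q)\le Nh(d/N)\le2d\Lambda$. For $t\ge0$ and $A\succeq0$, let $Q_t(A)$ maximize
$$
J_A(Q)=\langle Q,A\rangle+t\operatorname{Tr}h(Q)
$$
over $\mathcal Q$. For $t=0$ we take the PCA projection. For $t>0$, von Neumann's trace inequality reduces the problem to a concave one for the eigenvalues of $Q$. If $(a_j,v_j)$ are the ordered eigenpairs of $A$, chosen measurably, we can therefore take
$$
Q_t(A)=\sum_{j=1}^N\pi_jv_jv_j^\top,\qquad \log\frac{\pi_j}{1-\pi_j}=\frac{a_j-\nu}t, \tag{1}
$$
where $\nu$ is determined by $\sum_j\pi_j=d$.

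For $Q=Q_t(A)$ and $Q'=Q_t(A')$ we have
$$
\langle Q-Q',A-A'\rangle=[J_A(Q)-J_A(Q')]+[J_{A'}(Q')-J_{A'}(Q)].
$$
Both brackets are nonnegative, and the second does not increase if $Q'$ is replaced by any $R\in\mathcal Q$. Consequently,
$$
\langle Q-Q',A-A'\rangle\ge J_A(Q)-J_A(Q')\ge0, \tag{2}
$$
$$
\langle Q-Q',A-A'\rangle\ge\langle Q-R,A-A'\rangle-[J_A(Q)-J_A(R)]. \tag{3}
$$

Write $S^{(i)}=S-X_iX_i^\top$ and $P^{(i)}=Q_0(S^{(i)})$. The proof revolves around the nonnegative variables
$$
\Gamma_{t,m}=\langle Q_t(S)-Q_t(S_{[n]}),\,S-S_{[n]}\rangle,\qquad
\Gamma_t=\frac1N\sum_{i=1}^N\langle Q_t(S)-Q_t(S^{(i)}),\,X_iX_i^\top\rangle .
$$
By exchangeability, $\mathbb E\Gamma_t=\mathbb E\Gamma_{t,1}$. The first lemma is a generalization bound of the type known for the reconstruction error (cf. Reiß and Wahl, 2020).

**Lemma 12.** *For $m\le N/2$ and $0\le t\le1/\eta$,*
$$
\mathbb E\Gamma_{0,m}\le Cm\sqrt{d/N},\qquad \mathbb E\Gamma_{t,m}\le Cmd\sigma\eta .
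$$
*If $\sigma=\sigma_d$, the event $\mathcal G=\{N\sigma/2\le\mu_d\le3N\sigma/2\}$ has probability at least $1-CN^{-2}$.*

**Proof.** Let $\hat\Sigma_k=S_{[k]}/k$, let $P_*$ project on $d$ leading eigenvectors of $\Sigma$, and put $\mathcal E(Q)=\langle P_*-Q,\Sigma\rangle\ge0$. We use exchangeability for the term containing $Q_t(S)$ and independence for the term containing $Q_t(S_{[n]})$. This gives
$$
\frac1m\mathbb E\Gamma_{t,m}=\mathbb E\langle Q_t(S)-P_*,\hat\Sigma_N\rangle+\mathbb E\,\mathcal E(Q_t(S_{[n]})). \tag{4}
$$
For $t=0$, the two terms are at most $\mathbb E\langle P_{[k]}-P_*,\hat\Sigma_k-\Sigma\rangle\le\sqrt{2d/k}$, with $k=N$ and $k=n$ respectively. This proves the first bound.

For the second bound we use the following inequality of Hsu et al. (2012). Let $Z_i$ be i.i.d. centered symmetric matrices with $\|Z_i\|_{\rm op}\le b$, $\|\mathbb EZ_i^2\|_{\rm op}\le v$ and $\operatorname{Tr}\mathbb EZ_i^2\le rv$. Then for $u>0$,
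$$
\mathbb P\Big(\Big\|\frac1k\sum_{i\le k}Z_i\Big\|_{\rm op}>\sqrt{\frac{2vu}k}+\frac{bu}{3k}\Big)\le\frac{2ru}{e^u-u-1}.
$$
Let $B=(\Sigma+\sigma I)^{1/2}$ and $Z_i=B^{-1}(X_iX_i^\top-\Sigma)B^{-1}$. Since $\mathbb EZ_i^2\preceq\sigma^{-1}B^{-1}\Sigma B^{-1}$, we may take $b=v=1/\sigma$ and $r=N$. With $u=4\Lambda$ we obtain, with probability at least $1-CN^{-2}$,
$$
\|B^{-1}(\hat\Sigma_k-\Sigma)B^{-1}\|_{\rm op}\le5\eta\le\tfrac14\qquad\text{for }k\in\{n,N\}. \tag{5}
$$
If $\sigma=\sigma_d$, this implies $\mathcal G$ by monotonicity of eigenvalues.

Next, write $B=B_1+B_2$ with $B_1=(B-\sqrt{2\sigma}\,I)_+$. Then $B_1=B_1P_*$, $B_1^2\preceq(\Sigma-\sigma_dI)_+$ and $\|B_2\|_{\rm op}^2\le2\sigma$. For $Q\in\mathcal Q$, written in the eigenbasis of $\Sigma$,
$$
\mathcal E(Q)=\sum_{j\le d}(\sigma_j-\sigma_d)(1-Q_{jj})+\sum_{j>d}(\sigma_d-\sigma_j)Q_{jj}\ge\operatorname{Tr}[B_1(I-Q)B_1]\ge\|B_1(I-Q)\|_F^2 .
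$$
The matrix $B_1(Q-P_*)=-B_1(I-Q)$ has rank at most $d$. Expanding $B=B_1+B_2$ on both sides therefore yields
$$
\|B(Q-P_*)B\|_1\le\mathcal E(Q)+2\sqrt{2d\sigma\mathcal E(Q)}+4d\sigma\le2\mathcal E(Q)+6d\sigma .
$$
On the event (5) it follows that, for all $Q\in\mathcal Q$,
$$
|\langle Q-P_*,\hat\Sigma_k-\Sigma\rangle|\le\tfrac12\mathcal E(Q)+30d\sigma\eta .
$$
Thus the first integrand in (4) is at most $30d\sigma\eta$. For $Q=Q_t(S_{[n]})$, optimality gives $\langle Q-P_*,\hat\Sigma_n\rangle\ge-2td\Lambda/n\ge-4d\sigma\eta$, and hence $\mathcal E(Q)\le68d\sigma\eta$. Outside the event (5), both integrands are at most $1$. Since $N^{-2}\le\sigma\eta$, the proof is complete. ∎

The next two lemmas are deterministic. Put $\bar\mu=(\mu_d+\mu_{d+1})/2$ and
$$
q=\min\Big\{1,\ \frac1N\sum_j\frac{\mu_j}{|\mu_j-\bar\mu|}\Big\},
$$
with $q=1$ if $\mu_d=\mu_{d+1}$.

**Lemma 13.** *We have*
$$
\frac1N\sum_{i=1}^N|(P-P^{(i)})X_i|\le\sqrt{q\,\Gamma_0},\qquad \|P-P_{[n]}\|_{[N]}^2\le q\,(5\Gamma_{0,m}+4\Gamma_0).
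$$

**Proof.** Choose an eigenbasis $(v_j)$ of $S$ with $P=\sum_{j\le d}v_jv_j^\top$. For an orthogonal projection $R$ of rank $d$, let $w_j=|(P-R)v_j|^2$. Then $w_j=1-R_{jj}$ for $j\le d$, and $w_j=R_{jj}$ for $j>d$. Hence $\sum_{j\le d}w_j=\sum_{j>d}w_j$, and
$$
\langle P-R,S\rangle=\sum_j|\mu_j-\mu|\,w_j\qquad\text{for every }\mu\in[\mu_{d+1},\mu_d]. \tag{6}
$$
By (2), the left side is at most $\Gamma_{0,m}$ for $R=P_{[n]}$. For $R=P^{(i)}$ it is at most the $i$-th term $\langle P-P^{(i)},X_iX_i^\top\rangle$ in $\Gamma_0$.

*Case $q<1$.* By (6) and the Cauchy–Schwarz inequality,
$$
|(P-R)x|^2\le\Big(\sum_j|\langle x,v_j\rangle|\sqrt{w_j}\Big)^2\le\langle P-R,S\rangle\sum_j\frac{\langle x,v_j\rangle^2}{|\mu_j-\bar\mu|}.
$$
The average of the last sum over $x=X_1,\dots,X_N$ is $q$. This gives the second claim, and another application of Cauchy–Schwarz gives the first.

*Case $q=1$, first claim.* Let $x=X_i$, $R=P^{(i)}$ and $Z=R(I-P)$. Then
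$$
|(P-R)x|^2=\langle P-R,xx^\top\rangle+2x^\top Zx .
$$
Since $P$ commutes with $S$ and $R$ commutes with $S^{(i)}$, we have $ZS-S^{(i)}Z=Rxx^\top(I-P)$. Taking the inner product with $Z$ gives
$$
x^\top Zx=\operatorname{Tr}(Z^\top ZS)-\operatorname{Tr}(ZZ^\top S^{(i)})\le(\mu_{d+1}-\mu_d^{(i)})\|Z\|_F^2,
$$
where $\mu^{(i)}_d$ is the $d$-th eigenvalue of $S^{(i)}$. The right side is nonpositive by interlacing. Thus $|(P-R)x|^2\le\langle P-R,xx^\top\rangle$, and the claim follows from Jensen's inequality.

*Case $q=1$, second claim.* Let $s=\mu_{d+1}/N$ and $E=\{j\le d:\mu_j-\mu_{d+1}\le s/2\}$. We show that $s|E|/2\le\Gamma_0$, and may assume $E\ne\emptyset$.

Let $u_i$ be a unit vector in the span of $\{v_j:j\in E\cup\{d+1\}\}$ that is parallel to the projection of $X_i$ on this span. The rank-$d$ projection $R_i=P+v_{d+1}v_{d+1}^\top-u_iu_i^\top$ satisfies
$$
\langle P-R_i,S\rangle\le\frac s2,\qquad\langle P-R_i,X_iX_i^\top\rangle=\sum_{j\in E}\langle X_i,v_j\rangle^2 .
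$$
Averaging (3) over $i$ yields $\Gamma_0\ge s|E|-s/2\ge s|E|/2$.

Now apply (6) with $R=P_{[n]}$ and $\mu=\mu_{d+1}$. Since $w_j\le 1$, it gives
$$
\frac s2\sum_{j\le d}w_j\le\frac s2|E|+\Gamma_{0,m}\le\Gamma_0+\Gamma_{0,m}.
$$
Using (6) once more,
$$
\|P-R\|_{[N]}^2=\frac1N\sum_j\mu_jw_j\le\frac{\Gamma_{0,m}}N+2s\sum_{j\le d}w_j\le5\Gamma_{0,m}+4\Gamma_0 .\qquad∎
$$

It remains to show that $q$ is small. This is the purpose of the softened PCA. Let $k_t=\#\{j:|\mu_j-\bar\mu|\le t\}$.

**Lemma 14.** *If $\mu_d\ge N\sigma/2$ and $0<t\le1/\eta$, then*
$$
\Gamma_t\ge c\,\sigma\min\{1,\sigma k_t/t\}.
$$

**Proof.** We may assume $k_t>0$. Then both $d$ and $d+1$ are counted, so $k_t\ge2$. Write $Q=Q_t(S)$ as in (1). We work in the span of $v_1,\dots,v_N$, which contains all $X_i$. Define
$$
\omega_j=\pi_j(1-\pi_j),\qquad W_j=\min\{\omega_j,\omega_d\},\qquad W=\sum_{j\le N}W_jv_jv_j^\top,\qquad G=\frac1N\sum_{j\le N,\,j\ne d}W_j\mu_j .
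$$

*Step 1: a competitor for each observation.* Fix $\theta\in[0,1]$. For $x=X_i$, set
$$
\Delta=\frac{Wxx^\top W}{x^\top Wx},\qquad\tau=\operatorname{Tr}\Delta\le\omega_d,\qquad R=Q-\theta\Delta+\theta\tau v_dv_d^\top,
$$
with $\Delta=0$ if $x=0$. Since $0\preceq\Delta\preceq W\preceq Q$ and $\tau\le1-\pi_d$, we have $R\in\mathcal Q$. Moreover,
$$
\langle Q-R,xx^\top\rangle=\theta\big(x^\top Wx-\tau\langle x,v_d\rangle^2\big)\ge\theta\sum_{j\ne d}W_j\langle x,v_j\rangle^2 .
$$
The average of the right side over $i$ is $\theta G$.

Let $(r_k,u_k)_{k\le N}$ be the eigenpairs of $R$. The binary relative entropy satisfies
$$
\mathrm{kl}(r,p)=h(p)-h(r)+(p-r)\log\frac p{1-p}\le\frac{(r-p)^2}{p(1-p)} .
$$
By (1) and $\operatorname{Tr}R=\operatorname{Tr}Q$,
$$
J_S(Q)-J_S(R)=t\sum_{j,k}\langle u_k,v_j\rangle^2\,\mathrm{kl}(r_k,\pi_j)\le t\sum_j\frac{|(R-Q)v_j|^2}{\omega_j}\le t\|(R-Q)W^{-1/2}\|_F^2 .
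$$
Here $\|\Delta W^{-1/2}\|_F^2=\tau\le\omega_d$ and $\|\tau v_dv_d^\top W^{-1/2}\|_F^2=\tau^2/\omega_d\le\omega_d$. The last display is thus at most $4t\theta^2\omega_d$.

Averaging (3) over $i$ gives $\Gamma_t\ge\theta G-4t\theta^2\omega_d$. The choice $\theta=\min\{1,G/(8t\omega_d)\}$ yields
$$
\Gamma_t\ge\frac G2\min\Big\{1,\frac G{8t\omega_d}\Big\}. \tag{7}
$$

*Step 2: two lower bounds for $G$.* Call $j$ *large* if $\mu_j\ge\mu_d-2t\Lambda$. Since $t\Lambda\le N\sigma\eta\le N\sigma/20$, large indices satisfy $\mu_j\ge N\sigma/4$. In particular they are at most $N$.

Both $\log\omega_j$ and $\log(1-\pi_j)$ are $1$-Lipschitz functions of $\mu_j/t$. The indices counted by $k_t$ satisfy $|\mu_j-\mu_d|\le2t$. They are therefore large and have $W_j\ge e^{-2}\omega_d$. Hence
$$
G\ge\tfrac14\sigma e^{-2}(k_t-1)\,\omega_d\ge c\,\sigma k_t\,\omega_d. \tag{8}
$$

Next we show that $\sum_{j\text{ large}}W_j\ge c$.

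- Suppose $\pi_d\le1/2$. Then $W_j=\omega_j\ge\pi_j/2$ for $j\ge d$, and $\sum_{j\ge d}\pi_j\ge1$. An index that is not large has $\pi_j\le e^{-2\Lambda}=N^{-2}$. So the sum is at least $(1-1/N)/2$.
- Suppose $\pi_d>1/2$. Then $W_j=\omega_j\ge(1-\pi_j)/2$ for $j\le d$. We have $\sum_{j\le d+1}(1-\pi_j)\ge1$ and $1-\pi_{d+1}\le e^2(1-\pi_d)$. So the sum is at least $1/(2+2e^2)$.

Because $W_{d+1}\ge e^{-2}W_d$, omitting $j=d$ costs only a constant factor. Thus $G\ge c\sigma$. Inserting this bound and (8) into (7) proves the lemma. ∎

**Proof of Theorem 1.** We first show that
$$
\mathbb Eq\cdot\mathbb E\Gamma_{0,m}\le Cm\,\varepsilon(N,d)^2. \tag{9}
$$
Since $q\le1$, Lemma 12 bounds the left side by $Cm\sqrt{d/N}$. If $\sigma\neq\sigma_d$, then $\sigma\eta=20\Lambda/N$, so Lemma 12 also gives the bound $Cmd\Lambda/N$. In this case (9) follows.

Let $\sigma=\sigma_d$. Put $t_r=2^{-r}/\eta$ for $0\le r\le r_*=\lceil\log_2N\rceil$, so that $t_{r_*}\le\sigma$. We claim that on $\mathcal G$,
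$$
q\le\eta+4\sum_{r=0}^{r_*}\min\{1,\sigma k_{t_r}/t_r\}.
$$
If $k_{t_{r_*}}>0$, the last summand equals $1$ and the claim is clear. Otherwise we split the sum defining $q$:

- Eigenvalues with $|\mu_j-\bar\mu|>t_0$ contribute at most $\eta\operatorname{Tr}S/N\le\eta$.
- Eigenvalues with $t_{r+1}<|\mu_j-\bar\mu|\le t_r$ satisfy $\mu_j\le2N\sigma$, and contribute at most $4\sigma k_{t_r}/t_r$.

Together with $q\le1$, this proves the claim. Lemmas 14 and 12 now give
$$
\mathbb Eq\le\eta+\frac C\sigma\sum_{r=0}^{r_*}\mathbb E\Gamma_{t_r}+CN^{-2}\le Cd\Lambda\eta .
$$
Hence $\mathbb Eq\cdot\mathbb E\Gamma_{0,m}\le Cmd^2\Lambda\sigma\eta^2=Cmd^2\Lambda^2/N$, and (9) is proved.

By Lemma 13, exchangeability and Cauchy–Schwarz, (9) implies
$$
\mathbb E\|P-P_{[n]}\|_{[N]}\le C\sqrt m\,\varepsilon(N,d),\qquad\mathbb E|(P-P_{[N-1]})X_N|\le C\varepsilon(N,d). \tag{10}
$$

To treat a deleted point when $m>1$, let $I=[n]\cup\{N\}$ and write
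$$
|(P-P_{[n]})X_N|\le|(P-P_I)X_N|+|(P_I-P_{[n]})X_N| .
$$
By exchangeability within $I$, the first term has expectation at most $\mathbb E\|P-P_I\|_I\le\sqrt2\,\mathbb E\|P-P_I\|_{[N]}$. The first bound in (10) applies to it. The second bound in (10), for sample size $n+1\ge N/2$, applies to the second term. ∎

**Proof of Proposition 2.** Put $t=u\sigma_d/2$. The claim is trivial unless $\sigma=\sigma_d$ and $t\le1/\eta$. In that case, $\mathcal G$ and $\mu_d-\mu_{d+1}\le2t$ together imply $\Gamma_t\ge c\sigma/u$ by Lemma 14. Markov's inequality and Lemma 12 bound the probability by $Cdu\eta+CN^{-2}\le Cdu\eta$. ∎

**Proof of Remark 3.** Let $\Sigma$ now be the covariance matrix and $\hat\Sigma_k=S_{[k]}/(k-1)$. Three changes are needed.

First, $S-S^{(i)}=x_ix_i^\top$ with $x_i=\sqrt{N/(N-1)}\,(X_i-\bar X_{[N]})$, and $\sum_ix_ix_i^\top=\frac N{N-1}S$. So Lemmas 13 and 14 hold with $x_i$ in place of $X_i$, up to a factor $2$.

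Second,
$$
\mathbb E[S-S_{[n]}\mid S]=m\hat\Sigma_N,\qquad\mathbb E[S-S_{[n]}\mid X_1,\dots,X_n]\succeq m(1-1/N)\Sigma .
$$
So (4) becomes an upper bound with the additional term $1/N$. The matrix $\hat\Sigma_k$ differs from the empirical second moment of the variables $X_i-\mathbb EX_1$ by at most $C(1/k+|\bar X_{[k]}-\mathbb EX_1|^2)$ in Frobenius norm. This quantity has mean at most $C/N$. By McDiarmid's inequality it is at most $C\sigma\eta^2$ with probability $1-N^{-2}$. Lemma 12 follows after enlarging the constant $400$.

Third, $\mathbb E|\bar X_{[N]}-\bar X_{[n]}|\le C\sqrt m/N$, so the change of the center is negligible.

This gives Theorem 1 for the centered maps. The proof of Theorem 5 uses only Theorem 1 and symmetry, so it carries over. ∎

### 5.2 Proofs for Section 3

**Proof of Theorem 5.** (i) Draw one more observation. Let $P'=P_{[N+1]\setminus\{N\}}$ and $\bar P=P_{[N+1]}$. Exchanging the indices $N$ and $N+1$ shows that
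$$
\mathrm{bias}=\mathbb E\big[\ell(f_P(PX_N),Y_N)-\ell(f_{P'}(P'X_N),Y_N)\big].
$$
Therefore
$$
|\mathrm{bias}|\le L\,\mathbb E\big[|(\bar P-P')X_N|+\|\bar P-P\|_{\{N\}}+\|\bar P-P\|_{[n]}+\|\bar P-P'\|_{[n]}\big].
$$
Let $I\subset[N+1]$ have $N$ elements, and let $\emptyset\ne I'\subset I$. Exchangeability within $I$ and concavity of the square root give
$$
\mathbb E\|\bar P-P_I\|_{I'}\le\mathbb E\|\bar P-P_I\|_I\le\sqrt2\,\mathbb E\|\bar P-P_I\|_{[N+1]} .
$$
All four terms are thus bounded by Theorem 1 with sample size $N+1$ and $m=1$.

(ii) By stability and exchangeability, the expectation is at most $L\,\mathbb E[|(P-P_{[n]})X_N|+\sqrt2\|P-P_{[n]}\|_{[N]}]$. Theorem 1 gives the claim. ∎

**Proof of Proposition 7.** Let $Y=1$, and let the learner always return $f(z)=\min\{1,L|z|\}$. Then $-\mathrm{bias}=\mathbb Ef(PX_N)-\mathbb Ef(PX)$. Draw $X$ from $\mathcal N(0,I/(2D))$ and replace it by $0$ if $|X|>1$. We let $D\to\infty$ with $N$ and $d$ fixed.

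For a new observation, $\mathbb Ef(PX)\le L\sqrt{d/D}\to0$. With probability tending to one, no sample point is replaced and $\mu_N\ge1/4$. If $d\ge N$, then $|PX_N|=|X_N|\ge1/2$ on this event, which suffices.

Let $d<N$. The left singular vectors of a Gaussian $N\times D$ matrix are uniformly distributed. On the same event we therefore have $|PX_N|^2\ge\beta/4$, where $\beta\sim\mathrm{Beta}(d/2,(N-d)/2)$. Since $\mathbb E\beta=d/N$ and $\mathbb E\beta^2\le3(d/N)^2$, the Paley–Zygmund inequality gives $\mathbb P(\beta\ge d/(2N))\ge1/12$. The claim follows for large $D$. ∎

**Proof of Lemma 8.** Define $\Phi\colon\mathcal H\to\mathbb R^n$ by $\Phi g=(g(z_i))_i/\sqrt n$, and $\Phi'$ likewise. Let $y=(y_i)_i/\sqrt n$. Then
$$
\delta:=\|\Phi-\Phi'\|_{\rm op}\le\kappa\Big(\frac1n\sum_i|z_i-z_i'|^2\Big)^{1/2}.
$$
Subtracting the two normal equations gives
$$
(\Phi^*\Phi+\lambda)(f-f')=(\Phi-\Phi')^*(y-\Phi'f')-\Phi^*(\Phi-\Phi')f' .
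$$
Comparison with the zero function shows that $|y-\Phi'f'|\le1$ and $\|f'\|_{\mathcal H}\le\lambda^{-1/2}$. Since $\|(\Phi^*\Phi+\lambda)^{-1}\Phi^*\|_{\rm op}\le\lambda^{-1/2}$, we get $\|f-f'\|_{\mathcal H}\le2\delta/\lambda$. Finally,
$$
|f(z)-f'(z')|\le\|f-f'\|_{\mathcal H}+\kappa\lambda^{-1/2}|z-z'|.\qquad∎
$$

**Proof of Theorem 9.** Let $e_{\rm tr}$ be the average loss of $f_P\circ P$ on the training set. We first compare it with the validation error.

Put $z_i=PX_i$, and let $g_I$ minimize $\sum_{i\in I}(g(z_i)-Y_i)^2+n\lambda\|g\|_{\mathcal H}^2$. Thus $g_{[n]}=f_P$. The normal equations give
$$
\|g_{[n]}-g_{[n-1]}\|_{\mathcal H}\le\frac{|Y_n-g_{[n]}(z_n)|}{n\lambda}.
$$
The numerator has expectation at most $1$, by exchangeability and comparison with the zero function. The same bound holds for $g_{[n-1]\cup\{N\}}$ in place of $g_{[n]}$. Since $P$ is symmetric in the sample, the expected loss of $g_{[n-1]\cup\{N\}}$ at $(z_N,Y_N)$ equals $\mathbb Ee_{\rm tr}$. Hence
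$$
|\mathbb Ee_{\rm val}(P)-\mathbb Ee_{\rm tr}|\le\frac2{n\lambda}\le\frac4{N\lambda}. \tag{11}
$$

(i) We use a chaining argument as in Maurer (2016). Since $\|f_P\|_{\mathcal H}\le\lambda^{-1/2}$, symmetrization, contraction and the invariance of $K$ give
$$
|\mathbb E[e_{\rm tr}-e_{\rm gen}(P)]|\le\frac2{n\sqrt\lambda}\,\mathbb E\sup_A\zeta(A),\qquad\zeta(A)=\Big\|\sum_{i\le n}\epsilon_iK_{AX_i}\Big\|_{\mathcal H}.
$$
Here the $\epsilon_i$ are independent random signs, $A$ ranges over the $d\times D$ matrices with orthonormal rows, and $\mathbb R^d$ is regarded as a subspace of $\mathbb R^D$.

Condition on the $X_i$. By the Khintchine–Kahane inequality, $\zeta$ has sub-Gaussian increments for the metric $C\kappa(\sum_i|(A-A')X_i|^2)^{1/2}$. Up to the factor $C\kappa$, this is the canonical metric of the Gaussian process $\sum_i\langle\gamma_i,AX_i\rangle$ with independent $\gamma_i\sim\mathcal N(0,I_d)$. Talagrand's comparison theorem (Vershynin, 2018, Sections 8.5–8.6) bounds the expected supremum of such increments by a constant times the expected supremum of that Gaussian process. Thus
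$$
\mathbb E\sup_A\zeta(A)\le\sqrt n+C\kappa\sqrt d\;\mathbb E\Big\|\sum_{i\le n}\gamma_iX_i^\top\Big\|_F\le(1+C\kappa d)\sqrt n .
$$
Together with (11), this proves (i).

(ii) Let $M$ be a large constant, to be fixed below, and assume $N\lambda\ge2M^6$. Put
$$
p=\lceil1/\lambda\rceil,\qquad\delta=\sqrt{p/N}\le M^{-3},\qquad\theta=M\delta .
$$
Let $Y$ and $\xi$ be independent and uniform on $\{\pm1\}$ and $\{\pm1\}^p$. Set $X=(3p)^{-1/2}\,Y\,(\sqrt{1+\theta},\xi)$, so that $|X|\le1$. With $\bar\xi_k=\frac1k\sum_{i\le k}\xi_i$ and $H=\frac1N\sum_{i\le N}\xi_i\xi_i^\top$, we have
$$
\frac{3p}NS=\begin{pmatrix}1+\theta&\sqrt{1+\theta}\,\bar\xi_N^\top\\ \sqrt{1+\theta}\,\bar\xi_N&H\end{pmatrix}.
$$

With probability at least $1-4e^{-u}$, both $|\bar\xi_N|$ and $\|H-I\|_{\rm op}$ are at most $C(\sqrt{(p+u)/N}+(p+u)/N)$ (Vershynin, 2018, Chapter 4). So the event $\mathcal F$ that both are at most $\sqrt M\delta$ has probability at least $1-Ce^{-cM}$. Below, the constants in $O(\cdot)$ do not depend on $M$.

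On $\mathcal F$, Weyl's inequality shows that the top eigenvalue of the displayed matrix is $a=1+\theta(1+O(M^{-1/2}))$. Let $(v_0,w)$ be the unit eigenvector defining $P$, with $v_0\ge0$. Then $w=v_0\sqrt{1+\theta}\,(aI-H)^{-1}\bar\xi_N$. Consequently $|w|=O(M^{-1/2})$, $v_0=1-O(M^{-1})$ and
$$
|\theta w-\bar\xi_N|=O(M^{-1/2})\,|\bar\xi_N| .
$$

Put $b_i=v_0\sqrt{1+\theta}+\langle w,\xi_i\rangle$. The ridge prediction at $PX_i$ is $\beta Y_ib_i$, where
$$
\beta=\frac{\frac1n\sum_{i\le n}b_i}{\frac1n\sum_{i\le n}b_i^2+3p\lambda},\qquad|\beta|\le1 .
$$
A new $\xi$ has mean zero, so $e_{\rm gen}(P)-e_{\rm tr}=\beta\langle w,\bar\xi_n\rangle$.

On $\mathcal F$ we have $\frac1n\sum_{i\le n}(b_i-1)^2=O(1/M)$. Hence $\beta=\beta_0+O(M^{-1/2})$ with $\beta_0=1/(1+3p\lambda)\ge1/7$, and
$$
e_{\rm gen}(P)-e_{\rm tr}=\frac{\beta_0}\theta\langle\bar\xi_N,\bar\xi_n\rangle+O(M^{-1/2})\frac{|\bar\xi_N||\bar\xi_n|}\theta .
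$$
Outside $\mathcal F$, the left side is at most $|\bar\xi_n|$ in absolute value.

Now $\mathbb E\langle\bar\xi_N,\bar\xi_n\rangle=\delta^2$, and $\mathbb E|\bar\xi_k|^4=O(\delta^4)$ for $k\in\{n,N\}$. By Cauchy–Schwarz, the complement of $\mathcal F$ contributes $O(\delta e^{-cM})$ to the expectations. We obtain
$$
\mathbb E[e_{\rm gen}(P)-e_{\rm tr}]=\frac\delta M\big(\beta_0+O(M^{-1/2})\big).
$$
The error in (11) is at most $4\delta^2\le4\delta M^{-3}$. For a sufficiently large absolute constant $M$, we conclude that
$$
\mathrm{bias}\le-\frac\delta{8M}\le-\frac c{\sqrt{N\lambda}} .\qquad∎
$$

## References

G. Blanchard, O. Bousquet and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66, 2007.

C. Bordenave, G. Lugosi and N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probability Theory and Related Fields*, 177, 2020.

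O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7, 2006.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 25, 1979.

S. Eckstein, A. Iske and M. Trabs. Dimensionality reduction and Wasserstein stability for kernel regression. *Journal of Machine Learning Research*, 24, 2023.

A. Gonen and S. Shalev-Shwartz. Fast rates for empirical risk minimization of strict saddle problems. *Conference on Learning Theory*, 2017.

T. Hastie, R. Tibshirani and J. Friedman. *The Elements of Statistical Learning*. Springer, second edition, 2009.

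R. Hornung, C. Bernau, C. Truntzer, R. Wilson, T. Stadler and A.-L. Boulesteix. A measure of the impact of CV incompleteness on prediction error estimation with application to PCA and normalization. *BMC Medical Research Methodology*, 15, 2015.

D. Hsu, S. M. Kakade and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

S. Lee, F. Zou and F. A. Wright. Convergence and prediction of principal component scores in high-dimensional settings. *Annals of Statistics*, 38, 2010.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 650, 2016.

A. Moscovich and S. Rosset. On the cross-validation bias due to unsupervised preprocessing. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

S. Mukherjee, P. Niyogi, T. Poggio and R. Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25, 2006.

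H. Nguyen, T. Tao and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probability Theory and Related Fields*, 167, 2017.

M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020.

S. Roth. Which leakage types matter? A quantitative landscape across 2,047 benchmark datasets. arXiv:2604.04199, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, 9, 2008.
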